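# Learning Real-Valued Geometric Patterns in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the real-valued multiple-instance model, a bag of $m$ points is labeled according to how closely it matches a hidden pattern of $k$ points in $d$-dimensional space. The algorithms introduced with this model take time exponential in $d$, although its main applications are high-dimensional. We remove the exponential dependence when membership is a function of $\ell_p$ distance, for every $1\le p<\infty$. At accuracy $\varepsilon$, our on-line algorithms have an excess loss of $(mk/\varepsilon)^{O(\varepsilon^{-\max(2,p)})}$, up to logarithmic factors, and run in time nearly linear in $d$. The centers, the scale and shape of each membership function, and the rule that combines memberships are all unknown. The aggregation operator may be the average, the maximum, the minimum, any other order statistic, or the two-sided Hausdorff rule. For $p>2$ oblivious dimension reduction is impossible. We instead show that $\ell_p$ distance is nearly bilinear around a few anchors chosen from the data.

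We also prove that the exponent $\varepsilon^{-\max(2,p)}$ is optimal up to a constant factor. This is unconditional for general combination rules. For the Hausdorff rule it holds for all polynomial-time algorithms, assuming local pseudorandom generators. Under the same assumption there is no polynomial bound at all for $\ell_\infty$, or for any Schatten norm other than the Euclidean one.

**Keywords:** multiple-instance learning, real-valued labels, geometric patterns, Hausdorff distance, on-line learning, $\ell_p$ norms, virtual weights, local pseudorandom generators

## 1. Introduction

Dietterich et al. (1997) introduced multiple-instance learning in order to predict the activity of a molecule from the collection, or *bag*, of its conformations. Activity is a matter of degree, and Goldman and Scott (2000) gave a model that reflects this. Each of $k$ hidden concepts assigns a point a *membership* that decays with distance from the concept's center. A *combination function* merges the $k$ memberships into a label for the point. An *aggregation operator* then merges the labels of the points into a label for the bag.

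Goldman and Scott learn in this model by creating an attribute for every box and applying the exponentiated gradient algorithm. Their work leaves three problems.

1. The running time is exponential in the dimension. They note that this excludes drug discovery, where there are hundreds of features.
2. The efficient implementation needs the 1-norm and a known list of box shapes. They ask about other norms, arbitrary radii, Gaussian memberships, and learning the membership functions from an infinite set.
3. For the maximum and minimum operators, the loss is compared with that of a weighted sum of attributes. Such a sum need not be close to the target, so the bounds do not show that the pattern is learned.

We solve the three problems together for memberships that depend on $\ell_p$ distance. Throughout, let
$$\gamma=\max(2,p).$$
For the average operator, our algorithm has regret $O(\varepsilon t)+(k/\varepsilon)^{O(\varepsilon^{-\gamma})}$ after $t$ trials, measured against the best pattern (Theorem 1). For the order statistics and the Hausdorff rule, it is accurate to $O(\varepsilon)$ on all but $(m+k)^{O(\varepsilon^{-\gamma})}$ trials, plus $O(m+k)$ trials per corrupted label (Theorem 2). Both statements omit a factor polylogarithmic in the dimension and the grid size. In particular, the Hausdorff distance to a hidden set can be learned within a factor $1+\varepsilon$ in polynomial time in any dimension (Corollary 1).

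The exponent is the right one (Theorems 3 and 4). For the Hausdorff rule, under a cryptographic assumption and with $n=m+k$, the best mistake bound of a polynomial-time learner is as follows.

| Norm | Mistake bound |
|---|---|
| $\ell_p$, $1\le p\le 2$ | $n^{\Theta(1/\varepsilon^{2})}$ |
| $\ell_p$, $2<p<\infty$ | $n^{\Theta(1/\varepsilon^{p})}$ |
| $\ell_\infty$, or Schatten-$p$ with $p\ne2$ | not polynomial, for some constant $\varepsilon$ |

The last row includes the membership function of Goldman and Scott for cubes under the $\infty$-norm. So some departure from boxes is necessary in high dimension.

Section 2 defines the model, Section 3 illustrates it, and Section 4 discusses earlier work. Section 5 reviews two on-line linear learners. Section 6 presents the algorithm for the average, and Section 7 treats the other operators. The lower bounds are in Section 8, and Section 9 concludes.

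## 2. A Real-Valued Multiple-Instance Model in Arbitrary Dimension

The domain is $\mathcal X=\{1,\dots,s\}^d$ with $s\ge2$, and $\|\cdot\|$ is the $\ell_p$ norm for a fixed real $p\ge1$. Distances in $\mathcal X$ are zero or lie in $[1,sd]$. A bag is a multiset of $m$ points. Constants written as $C$ or hidden in $O(\cdot)$ depend only on $p$.

A *profile* is a nonincreasing function $\psi:[0,\infty)\to[0,1]$ such that
$$\psi(a)-\psi(b)\le\ln(b/a)\qquad\text{for }0<a\le b. \tag{1}$$
This condition does not refer to any scale. The linear profile $\max\{0,1-a/r\}$ and the Gaussian profile $e^{-a^2/r^2}$ satisfy it for every $r>0$.

A *pattern* consists of centers $c_1,\dots,c_k\in\mathcal X$, profiles $\psi_1,\dots,\psi_k$, and a combination function $g:[0,1]^k\to[0,1]$ that is 1-Lipschitz in the maximum norm. The memberships and the label of a point are
$$\mu_j(x)=\psi_j(\|x-c_j\|),\qquad F(x)=g(\mu_1(x),\dots,\mu_k(x)).$$
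For instance, $g$ may be any formula built from fuzzy unions, intersections and complements.

We consider two ways to obtain the label $y^*(P)$ of a bag $P$.

* Under the *average operator*, $y^*(P)=\frac1m\sum_{x\in P}F(x)$.
* A *rank operator* is given by a set $J\subseteq\{1,\dots,k\}$ and an integer $1\le h\le m+|J|$. The label is the $h$th largest of the $m+|J|$ numbers
$$F(x)\quad(x\in P),\qquad\qquad \max_{x\in P}\mu_j(x)\quad(j\in J). \tag{2}$$

With $J=\emptyset$, the rank operators are the maximum, the minimum and the other order statistics.

In trial $t$ the learner receives a bag $P_t$, predicts $\hat y_t\in[0,1]$, and then receives $y_t\in[0,1]$. The bags and labels are arbitrary and may depend on earlier predictions. The learner knows $p,s,d,m,k$, an accuracy $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and which of the two kinds of operator is in use. It knows nothing else about the pattern, $J$ or $h$. In our time bounds, real arithmetic, powers, exponentials and Gaussian samples have unit cost.

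## 3. Motivating Example

Let a landmark be described by a set $Q=\{c_1,\dots,c_k\}$ of feature vectors, and a view by a bag $P$. The view resembles the landmark when every observed feature is near an expected one and every expected feature is near an observed one. This is measured by the Hausdorff distance
$$d_H(P,Q)=\max\Big\{\max_{x\in P}\min_j\|x-c_j\|,\ \max_j\min_{x\in P}\|x-c_j\|\Big\}.$$
Take $g=\max$, a common profile $\psi$, and $J=\{1,\dots,k\}$. The smallest of the numbers (2) is then $\psi(d_H(P,Q))$. We call this the *two-sided Hausdorff rule*. Taking $J=\emptyset$ instead gives the *one-sided* rule, which is the maximum combination with minimum aggregation of Goldman and Scott. Other values of $h$ discard a fixed number of outliers, in the manner of Huttenlocher et al. (1993).

Two things make this rule hard to learn. First, a low label may be caused by one unidentified point that is far from all $k$ hidden centers. The learner must therefore represent the complement of a union of balls, and the usual decompositions of that region have size exponential in $d$. Second, when $p>2$ one cannot begin by reducing the dimension. Any data-independent sketch that preserves $\ell_p$ distances within a constant factor has size $d^{\Omega(1)}$ (Bar-Yossef et al., 2004).

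Our algorithm describes each point relative to a nearby point that it has already seen. This description turns out to determine the distances to any $k$ centers, even after enough Gaussian noise has been added to make every bounded function of it easy to learn.

## 4. Related Work

Goldman et al. (2001) learn boolean geometric patterns in constant dimension. In high dimension, boxes can be learned when the points of a bag are independent and identically distributed (Auer et al., 1998; Blum and Kalai, 1998). For arbitrary bags the problem is as hard as learning DNF, both with boolean labels (Auer et al., 1998) and with real labels given by the distance to one hidden point (Dooly et al., 2001). The latter result concerns labels of unrestricted precision, so it does not conflict with our bounds at fixed accuracy. Sabato and Tishby (2012) give general sample bounds and a reduction to single-instance learning with one-sided error. Gärtner et al. (2002) introduced the use of sums of instance kernels for the maximum operator.

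For $p=2$, a union of balls with a gap is closely related to an intersection of halfspaces with a margin. That problem has been studied by Arriaga and Vempala (2006), Klivans and Servedio (2008), and Patel and Vempala (2026), among others. With a single scale and random examples, random projection gives an exponent close to ours for $p=2$. We do not claim that our exponent is optimal when the combination and the aggregation are both the maximum.

The average of maxima of Euclidean inner products is known as Chamfer similarity. It has linear representations of dimension $k^{O(1/\varepsilon^2)}$ (Dhulipala et al., 2024; see Jayaram, 2026), which is nearly the least possible (Jayaram et al., 2026). That lower bound concerns linear representations, while ours concern arbitrary learners. None of these results applies to $p>2$. We know of no earlier polynomial-time algorithm for Hausdorff patterns in those norms, and no earlier determination of the optimal exponent in any norm.

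Several of our tools have precedents. Bartal and Gottlieb (2019) map bounded pieces of $\ell_p$ into Hilbert space for nearest neighbor search, with a constant approximation factor. The quantity $\varepsilon^{-\max(2,p)}$ appears in the one-way communication complexity of the pairing between $\ell_p$ and its dual (Andoni et al., 2023). Competing with a nonlinear class through a larger kernel class follows Shalev-Shwartz et al. (2011), and Gaussian likelihood ratios are used to approximate smoothed concepts by Chandrasekaran et al. (2024). Deriving hardness of learning from local generators follows Daniely and Vardi (2021).

## 5. Gradient Descent and the Perceptron

We map each bag to an attribute vector $X$ in a Hilbert space and apply one of two linear learners. Hilbert norms are written $\|\cdot\|_H$. The following bounds are standard (compare Kivinen and Warmuth, 1997; Freund and Schapire, 1999), and we prove them in the form needed.

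**LEMMA 1.** *Let $X_1,\dots,X_T$ and $w^*$ have squared norms at most $N$, and let $z_t=\langle w^*,X_t\rangle$ and $y_t$ lie in $[0,1]$. Start with $w_1=0$, let $\hat y_t$ be $\langle w_t,X_t\rangle$ clipped to $[0,1]$, and set $w_{t+1}=w_t-(\hat y_t-y_t)X_t/\sqrt T$. Then*
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(z_t-y_t)^2+2N\sqrt T.$$

**Proof:** Clipping gives $(\hat y_t-y_t)(\langle w_t,X_t\rangle-\hat y_t)\ge0$. With convexity, this yields
$$
\begin{aligned}
(\hat y_t-y_t)^2-(z_t-y_t)^2&\le2(\hat y_t-y_t)\langle w_t-w^*,X_t\rangle\\
&\le\sqrt T\big(\|w_t-w^*\|_H^2-\|w_{t+1}-w^*\|_H^2\big)+N/\sqrt T .
\end{aligned}
$$
Now sum over $t$. □

**LEMMA 2.** *Let $\sigma_t\in\{-1,1\}$ and $w_t=\sum_{i<t}\sigma_iX_i$. Suppose that $\sigma_t\langle w_t,X_t\rangle\le1$ and $\|X_t\|_H^2+2\le N$ for $t\le T$. If $\|w^*\|_H^2\le N$, then $\sum_{t\le T}\sigma_t\langle w^*,X_t\rangle\le N\sqrt T$.*

**Proof:** Each step increases $\|w_t\|_H^2$ by at most $N$. Apply the Cauchy–Schwarz inequality to $\langle w^*,w_{T+1}\rangle$. □

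## 6. The Algorithm

### 6.1. Choosing Anchors

Let $\mathcal R=\{0,1,2,4,\dots,2^{\lceil\log_2(2sd)\rceil}\}$ and $\Lambda=|\mathcal R|=O(\log sd)$. The *anchor procedure* has a parameter $\beta\in(0,1)$ and receives up to $M$ points, one at a time. It begins with one arbitrary anchor in $\mathcal X$. A new point $x$ becomes an anchor if there is an $R\in\mathcal R$ such that

* at least $\lceil\beta M\rceil$ of the points received, counting $x$ and repetitions, are within distance $R$ of $x$, and
* no anchor is within distance $2R$ of $x$.

After this step, let $a(x)$ be a nearest anchor, and let $R(x)$ be the least element of $\mathcal R$ that is at least $\|x-a(x)\|$. We call $(a(x),R(x))$ the *cell* of $x$. Its *offset* is
$$u(x)=\frac{x-a(x)}{R(x)},$$
with $u(x)=0$ if $R(x)=0$. Thus $\|u(x)\|\le1$. These values belong to this occurrence of $x$ and are never revised. The point is *bad for* $c\in\mathcal X$ if $R(x)>8\|x-c\|$.

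**LEMMA 3.** *There are at most $1+\Lambda/\beta$ anchors. For every $c\in\mathcal X$, at most $\Lambda\beta M$ of the points are bad for $c$.*

**Proof:** Anchors created with the same $R$ are more than $2R$ apart. The balls of radius $R$ around them are disjoint, and each holds at least $\beta M$ points. So there are at most $1/\beta$ such anchors.

Fix $c$, and group the points $x$ by the least $R\in\mathcal R$ with $R\ge2\|x-c\|$. This $R$ is at most $4\|x-c\|$, and any two points of a group are within $R$ of each other. Suppose that $x$ is not among the first $\lceil\beta M\rceil-1$ points of its group. Then the first condition above holds. So either there is an anchor within $2R$ of $x$, or $x$ becomes one. In both cases $R(x)\le2R\le8\|x-c\|$. Each of the $\Lambda$ groups therefore has at most $\beta M$ bad points. □

Given a pattern, we call a point *good* if it is bad for none of the $k$ centers.

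### 6.2. Linearizing the Distance

The next lemma is the source of the exponent. Its idea is that, in each coordinate, $|x-v|^p$ differs appreciably from $|x|^p+|v|^p$ only when $x$ and $v$ have comparable magnitudes.

**LEMMA 4.** *There is a map $\Phi$ from $\mathbb R^d$ to a Hilbert space $\mathcal H$ whose kernel $K(u,u')=\langle\Phi(u),\Phi(u')\rangle$ is computable in time $O(d)$, with the following property. For every $\kappa\in(0,1/2]$ and $v\in\mathbb R^d$ there is a vector $\Psi(v)\in\mathcal H$ such that, whenever $\|u\|\le1$, we have $K(u,u)\le3$ and*
$$\big|\langle\Psi(v),\Phi(u)\rangle-\|u-v\|^p\big|\le\kappa(1+\|v\|^p),\qquad\|\Psi(v)\|_H^2\le C\kappa^{2-\gamma}(1+\|v\|^p)^2 .$$
*Moreover, $\langle\Psi(v),\Psi(v')\rangle$ is computable in time $d\cdot\mathrm{poly}(1/\kappa)$.*

**Proof:** For $p=2$, take $\Phi(u)=(1,\|u\|^2,u)$ and $\Psi(v)=(\|v\|^2,1,-2v)$.

Let $p\ne2$. We first treat one coordinate, working in $L^2(\mathbb R,\,p|z|^{p-1}dz)$. For real $x$, let $\phi(x)$ be $\operatorname{sgn}(x)$ times the indicator of the interval between $0$ and $x$. Then $\langle\phi(x),\phi(x')\rangle$ equals $\min(|x|,|x'|)^p$ if $xx'>0$, and is zero otherwise. For any $\omega$ in this space,
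$$\langle\omega,\phi(x)\rangle=\int_0^x\omega(z)\,p|z|^{p-1}dz .$$

Fix a real $v\ne0$ and put $f(z)=|z-v|^p-|z|^p-|v|^p$. This function is locally absolutely continuous, and $f(0)=0$. Almost everywhere,
$$|f'(z)|\le C|v|^{p-1}\ \text{ if }|z|\le2|v|,\qquad|f'(z)|\le C|v||z|^{p-2}\ \text{ if }|z|\ge2|v|. \tag{3}$$
The second bound is the mean value theorem applied to $|z|^{p-1}$.

Let $L$ be the least power of $1+\kappa$ that is at least $1/\kappa$, so that $2\le L\le2/\kappa$. Let $I=\{z:|v|/L\le|z|\le L|v|\}$. Define $\omega^\circ(z)=f'(z)/(p|z|^{p-1})$ on $I$, and $\omega^\circ=0$ elsewhere. Then $f(x)-\langle\omega^\circ,\phi(x)\rangle$ is the integral of $f'$ from $0$ to $x$ with $I$ left out. By (3), the part with $|z|<|v|/L$ contributes at most $C\kappa|v|^p$. Where $|z|>L|v|$ we have $|f'(z)|\le C\kappa|z|^{p-1}$, so that part contributes at most $C\kappa|x|^p$. Hence
$$|f(x)-\langle\omega^\circ,\phi(x)\rangle|\le C\kappa(|x|^p+|v|^p). \tag{4}$$
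Also by (3),
$$\|\omega^\circ\|_H^2\le C|v|^{2p-2}\int_{|v|/L}^{2|v|}z^{1-p}dz+Cv^2\int_{2|v|}^{L|v|}z^{p-3}dz\le C\kappa^{2-\gamma}|v|^p. \tag{5}$$
Indeed, both terms are $O(|v|^p)$ when $p<2$, and both are $O(L^{p-2}|v|^p)$ when $p>2$.

To obtain an explicit step function, cut $I$ at the points $\pm|v|(1+\kappa)^i$. Let $\omega(v)$ equal, on each piece, the average of $\omega^\circ$ with respect to $p|z|^{p-1}dz$. On a piece $[z,z']$ this average is $(f(z')-f(z))/\big||z'|^p-|z|^p\big|$. Averaging does not increase the norm. It changes the inner product with $\phi(x)$ only through the piece containing $x$, and by at most twice the integral of $|f'|$ over that piece. The piece has length at most $\kappa|x|$, so the change is at most $C\kappa|x|\max(|x|,|v|)^{p-1}$. Thus (4) and (5) also hold for $\omega(v)$. Put $\omega(0)=0$.

In $d$ dimensions, let
$$\Phi(u)=\big(1,\|u\|^p,\phi(u_1),\dots,\phi(u_d)\big),\qquad\Psi(v)=\big(\|v\|^p,1,\omega(v_1),\dots,\omega(v_d)\big).$$
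Sum (4) and (5) over the coordinates and replace $\kappa$ by $\kappa/C$. This gives both inequalities. Each $\omega(v_i)$ has $O(\kappa^{-1}\log(1/\kappa))$ pieces, which gives the time bound. □

### 6.3. Virtual Attributes

We next turn arbitrary functions of the distances into linear functions. Fix
$$\kappa=\varepsilon/10^{p+1},\qquad\lambda=2C\kappa^{-\gamma}\ln(2/\delta),$$
where $C$ is the constant of Lemma 4 and $\delta\in(0,1)$ is chosen later. Let $(Z(w))_{w\in\mathcal H}$ be centered, jointly Gaussian variables on a probability space $\Omega$, with $\mathbb E[Z(w)Z(w')]=\langle w,w'\rangle$. For $\|u\|\le1$ and $v\in\mathbb R^d$, define
$$e_u=\exp\Big(\sqrt\lambda\,Z(\Phi(u))-\tfrac\lambda2K(u,u)\Big),\qquad D_v=\frac{Z(\Psi(v))}{\sqrt\lambda}.$$

We regard $e_u\in L^2(\Omega)$ as a vector with one attribute for each outcome in $\Omega$. As in the virtual weights technique of Maass and Warmuth (1998), the attributes are never listed, because their total contribution has a closed form:
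$$\langle e_u,e_{u'}\rangle=\exp(\lambda K(u,u'))\le e^{3\lambda}. \tag{6}$$
The variable $e_u$ is positive and has mean 1, so it is the density of a probability measure $\Pr_u$. For $G\in L^2(\Omega)$, the inner product $\langle G,e_u\rangle$ is the expectation of $G$ under $\Pr_u$.

**LEMMA 5.** *For $\|u\|\le1$ and every $v$,*
$$\Pr\nolimits_u\Big[\,\big|D_v-\|u-v\|^p\big|>2\kappa(1+\|v\|^p)\Big]\le\delta .$$

**Proof:** The Gaussian moment generating function gives
$$\mathbb E[e^{\tau D_v}e_u]=\exp\big(\tau\langle\Psi(v),\Phi(u)\rangle+\tau^2\|\Psi(v)\|_H^2/(2\lambda)\big).$$
So under $\Pr_u$ the variable $D_v$ is Gaussian, with mean $\langle\Psi(v),\Phi(u)\rangle$ and variance $\|\Psi(v)\|_H^2/\lambda$. By Lemma 4, the mean is within $\kappa(1+\|v\|^p)$ of $\|u-v\|^p$. A further deviation of that size has probability at most $2\exp(-\lambda\kappa^\gamma/(2C))=\delta$. □

**LEMMA 6.** *Fix a pattern. For each cell $(a,R)$ there is a random variable $\hat F_{a,R}:\Omega\to[0,1]$ such that every good point $x$ with this cell satisfies*
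$$\Pr\nolimits_{u(x)}\big[\,|\hat F_{a,R}-F(x)|>\varepsilon\,\big]\le k\delta .$$

**Proof:** If $R=0$, take the constant $F(a)$. Otherwise put
$$v_j=\frac{c_j-a}R,\qquad\hat\mu_j=\psi_j\big(R\max(D_{v_j},0)^{1/p}\big),\qquad\hat F_{a,R}=g(\hat\mu_1,\dots,\hat\mu_k).$$
Let $u=u(x)$. Since $x$ is good, $\|u-v_j\|=\|x-c_j\|/R\ge1/8$. Hence $\|v_j\|\le1+\|u-v_j\|\le9\|u-v_j\|$, and
$$2\kappa(1+\|v_j\|^p)\le4\cdot9^p\kappa\,\|u-v_j\|^p\le0.4\,\varepsilon\|u-v_j\|^p .$$
By Lemma 5, except with probability $k\delta$, every $D_{v_j}$ is within a factor $1\pm0.4\varepsilon$ of $\|u-v_j\|^p$. Then (1) gives $|\hat\mu_j-\mu_j(x)|\le\varepsilon$ for all $j$, and the claim follows because $g$ is 1-Lipschitz. □

### 6.4. Reduction to Gradient Descent

Take the direct sum of copies of $L^2(\Omega)$, one *block* for each cell. Let $X(x)$ be the vector with $e_{u(x)}$ in the block of the cell of $x$, and zero elsewhere.

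**THEOREM 1.** *Let $1\le p<\infty$. There is a deterministic on-line algorithm whose loss on any sequence of $t$ trials satisfies, for every pattern under the average operator,*
$$\sum_{i\le t}(\hat y_i-y_i)^2\le\sum_{i\le t}(y^*(P_i)-y_i)^2+8\varepsilon t+T,\qquad T=(k/\varepsilon)^{O(\varepsilon^{-\gamma})}\log^6(sd).$$
*Its time per trial is $O(m^2T(d+\log s))$.*

**Proof:** Put $\delta=\varepsilon/k$, $\beta=\varepsilon/(k\Lambda)$, $N=e^{3\lambda}+\Lambda(1+\Lambda/\beta)$ and $T=\lceil(N/\varepsilon)^2\rceil$. The algorithm starts afresh every $T$ trials. Within such a phase it runs the anchor procedure with $M=mT$. It passes the points of each bag $P$ to that procedure and then predicts as in Lemma 1, using
$$X(P)=\frac1m\sum_{x\in P}X(x).$$

Consider a complete phase. Let $w^*$ have $\hat F_{a,R}$ in block $(a,R)$, for every anchor $a$ of the phase and every $R\in\mathcal R$. Lemma 3 gives $\|w^*\|_H^2\le N$, and (6) gives $\|X(P)\|_H^2\le N$.

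Each $\langle w^*,X(x)\rangle$ lies in $[0,1]$. If $x$ is good, Lemma 6 shows that it is within $\varepsilon+k\delta=2\varepsilon$ of $F(x)$. At most $k\Lambda\beta M=\varepsilon mT$ points are not good. Therefore, over the phase,
$$\sum_i|\langle w^*,X(P_i)\rangle-y^*(P_i)|\le3\varepsilon T .$$
The square loss is 2-Lipschitz on $[0,1]$. So by Lemma 1, the loss of the algorithm in the phase exceeds that of the pattern by at most $6\varepsilon T+2N\sqrt T\le8\varepsilon T$. A final incomplete phase costs at most $T$.

The weight vector is stored as a combination of at most $mT$ vectors $X(x)$. By (6), the inner product of two such vectors takes time $O(d)$. The anchor procedure takes time $O(mT(d+\Lambda))$ per point. □

## 7. Other Aggregation Operators

For a rank operator, the label is at least $\theta$ exactly when at least $h$ of the numbers (2) are. We represent this count as a linear function. Lemma 6 handles the numbers $F(x)$. For the numbers $\max_x\mu_j(x)$ we use Lemma 5 with the roles exchanged: the hidden center supplies the density, and the bag supplies the event.

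**THEOREM 2.** *Let $1\le p<\infty$ and $\eta\in(0,1)$. There is a randomized on-line algorithm with the following guarantee, which holds with probability at least $1-\eta$. For every pattern and rank operator, if $E$ trials have $|y_t-y^*(P_t)|>\varepsilon$, then the number of trials with $|\hat y_t-y_t|\ge4\varepsilon$ is at most*
$$(m+k)^{O(\varepsilon^{-\gamma})}\log^6(sd)+16(m+k)E .$$
*Trial $t$ takes time $d\,(m+k)^{O(\varepsilon^{-\gamma})}\,\mathrm{polylog}(sd)\log(2t/\eta)$. If $J$ is known to be empty, the algorithm is deterministic.*

**Proof:** Put $n=m+k$, $\delta=1/(4n^2)$ and $\beta=1/(32nmk\Lambda)$. Let $A=1+\Lambda/\beta$ be the bound on the number of anchors, and let
$$\mathcal Q=\{e^{i\varepsilon}/2:\ 0\le i\le\lceil\ln(2sd)/\varepsilon\rceil\}.$$
Set
$$N=\big\lceil n^2e^{3\lambda}+A(\Lambda+|\mathcal Q|)+n^2+3\big\rceil,\qquad T=256N^2 .$$
Then $T=n^{O(\varepsilon^{-\gamma})}\log^6(sd)$.

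*Levels.* For each $\theta\in\{\varepsilon,2\varepsilon,\dots,1\}$ we run a separate learner that answers "high" or "low". The prediction $\hat y$ is the largest $\theta$ answering "high", or $0$ if there is none. If $y\le\hat y-4\varepsilon$, we update learner $\hat y$ with sign $\sigma=-1$. If $y\ge\hat y+4\varepsilon$, we update learner $\hat y+\varepsilon$ with sign $\sigma=+1$. Thus it suffices to count updates. When learner $\theta$ is updated, its answer was opposite to $\sigma$, and $\sigma(y-\theta)\ge3\varepsilon$.

*One learner.* Learner $\theta$ works in phases of $T$ updates. Each phase starts with $w=0$ and a new anchor procedure with $M=mT$. Given $P$, the learner passes its points to the procedure and forms a vector $X(P)$ with three parts.

1. One coordinate equals 1.
2. The second part is $\sum_{x\in P}X(x)$.
3. For each current anchor $a$ and each $r\in\mathcal Q$, there is a further block $L^2(\Omega)$ holding the indicator of the event
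$$\mathcal E_{a,r}(P)=\Big\{\text{some }x\in P\text{ with }\|x-a\|\le10r\text{ has }D_{(x-a)/(9r)}\le9^{-p}(1+\varepsilon/2)\Big\}.$$

Blocks of anchors that do not yet exist are zero. The learner estimates $\langle w,X(P)\rangle$ to within 1 and answers "high" if the estimate is nonnegative. On an update it adds $\sigma X(P)$ to $w$. If it is not updated, it restores the anchor procedure to its state before $P$. Provided the estimates are accurate, the updates of a phase satisfy the hypotheses of Lemma 2, since $\|X(P)\|_H^2\le1+m^2e^{3\lambda}+A|\mathcal Q|$.

*The comparison vector.* Fix a complete phase. We define $w^*$ in the same three parts. The first coordinate is $1/2-h$. In the second part, block $(a,R)$ holds the indicator of $\{\hat F_{a,R}\ge\theta\}$.

For the third part, consider each $j\in J$. If no $x\in\mathcal X$ has $\mu_j(x)\ge\theta+2\varepsilon$, then $j$ contributes nothing. Otherwise let $\rho_j$ be the largest distance from $c_j$ to such a point, or $1/2$ if that distance is zero. Any point with $\mu_j(x)\le\theta-2\varepsilon$ is at distance at least $e^{2\varepsilon}\rho_j$ from $c_j$. This follows from (1) when $\rho_j\ge1$, and from $e^{2\varepsilon}\le2$ when $\rho_j=1/2$. Choose $r_j\in\mathcal Q\cap[\rho_j,e^\varepsilon\rho_j]$. Then
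$$\mu_j(x)\ge\theta+2\varepsilon\ \Rightarrow\ \|x-c_j\|\le r_j,\qquad\mu_j(x)\le\theta-2\varepsilon\ \Rightarrow\ \|x-c_j\|\ge e^\varepsilon r_j. \tag{7}$$
Let $a_j$ be the first anchor of the phase within $9r_j$ of $c_j$. If there is none, $j$ contributes nothing. Otherwise put $u_j=(c_j-a_j)/(9r_j)$ and add $e_{u_j}$ to block $(a_j,r_j)$. Altogether,
$$\|w^*\|_H^2\le n^2+A\Lambda+k^2e^{3\lambda}\le N .$$

For a bag $P$ on which an update is made,
$$\langle w^*,X(P)\rangle=\frac12-h+\sum_{x\in P}G_x+\sum_{j\in J}G_j. \tag{8}$$
Here $G_x=\Pr_{u(x)}[\hat F_{a(x),R(x)}\ge\theta]$. The term $G_j$ equals $\Pr_{u_j}[\mathcal E_{a_j,r_j}(P)]$ if $a_j$ exists once $P$ has been processed, and is zero otherwise. All the $G$'s lie in $[0,1]$, so (8) has absolute value at most $n$.

*The margin.* Each $G$ corresponds to one of the numbers (2). Suppose that all points of $P$ are good. We claim that $G\ge1-n\delta$ when its number is at least $\theta+2\varepsilon$, and that $G\le n\delta$ when its number is at most $\theta-2\varepsilon$.

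For $G_x$ this is Lemma 6. For $G_j$, take $x$ with $\|x-a_j\|\le10r_j$ and put $v=(x-a_j)/(9r_j)$. The error allowed by Lemma 5 is at most $4\kappa(10/9)^p=0.4\,\varepsilon\,9^{-p}$. So, except with probability $\delta$ under $\Pr_{u_j}$,
$$\big|9^pD_v-(\|x-c_j\|/r_j)^p\big|\le0.4\,\varepsilon. \tag{9}$$

Suppose that some $x\in P$ has $\mu_j(x)\ge\theta+2\varepsilon$. Then $\|x-c_j\|\le r_j$ by (7). Since $x$ is good, $\|a(x)-c_j\|\le9r_j$, so $a_j$ already exists. Also $\|x-a_j\|\le10r_j$. Now (9) implies the event $\mathcal E_{a_j,r_j}(P)$, and $G_j\ge1-\delta$.

Suppose instead that every $x\in P$ has $\mu_j(x)\le\theta-2\varepsilon$. If $a_j$ does not exist, then $G_j=0$. Otherwise (7) and (9) give $9^pD_v\ge1+0.6\varepsilon$ for all the points considered in the event, except with probability $m\delta$. So $G_j\le m\delta$, and the claim is proved.

Call an update *exceptional* if its label differs from $y^*(P)$ by more than $\varepsilon$, or if $P$ has a point that is not good. Any other update has $\sigma(y^*(P)-\theta)\ge2\varepsilon$. If $\sigma=+1$, at least $h$ of the numbers (2) are at least $\theta+2\varepsilon$. If $\sigma=-1$, at most $h-1$ of them exceed $\theta-2\varepsilon$. In both cases the claim and (8) give
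$$\sigma\langle w^*,X(P)\rangle\ge\tfrac12-n^2\delta=\tfrac14 .$$

*Counting updates.* Let $E'$ of the updates in the phase have labels that are off by more than $\varepsilon$. By Lemma 3, at most $k\Lambda\beta mT=T/(32n)$ updates contain a point that is not good. An exceptional update has $\sigma\langle w^*,X(P)\rangle\ge\frac14-2n$. Lemma 2 therefore gives
$$\frac T4-2n\Big(E'+\frac T{32n}\Big)\le N\sqrt T=\frac T{16}.$$
Hence $T\le16nE'$. Each trial updates at most one learner, so all complete phases together contain at most $16nE$ updates. The incomplete phases contain at most $T/\varepsilon$.

*Implementation.* The first two parts of $\langle w,X(P)\rangle$ are computed exactly by (6). The third part, which can be dropped if $J=\emptyset$, is a signed sum of at most $B=TA|\mathcal Q|$ probabilities $\Pr[\mathcal E_{a,r}(P)\cap\mathcal E_{a,r}(P')]$. Each involves at most $2m$ Gaussian variables, whose covariances are computable by Lemma 4. In trial $t$ we estimate each from $O(B^2\log(Bt/(\varepsilon\eta)))$ fresh samples. By Hoeffding's inequality, all estimates of all learners are within $1/B$, except with probability $\eta/(2t^2)$. These failure probabilities sum to less than $\eta$. □

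**COROLLARY 1.** *Let $Q\subseteq\mathcal X$ be a hidden set of $k$ points, and let each bag be labeled by $d_H(P,Q)$. With high probability, the label can be predicted within a factor $e^{\varepsilon}$ on all but $(m+k)^{O(\varepsilon^{-\gamma})}\log^7(sd)$ trials, with the time bound of Theorem 2.*

**Proof:** For each $r\in\mathcal Q$, let $\psi_r(a)$ be $\varepsilon+\ln(r/a)$ clipped to $[0,\varepsilon]$, with $\psi_r(0)=\varepsilon$. Run the algorithm of Theorem 2 with accuracy $\varepsilon/8$ on the labels $\psi_r(d_H(P,Q))$. Let $\hat r$ be the least $r$ whose prediction is at least $\varepsilon/2$. If no copy errs by $\varepsilon/2$ or more, then every $r\ge d_H$ qualifies and no $r\le e^{-\varepsilon}d_H$ does. Output $\hat r$, or $0$ if $\hat r=1/2$. □

## 8. Lower Bounds

A *$(q,\Delta)$-design* on a finite set $U$ consists of a radius $R$, a center $c_e$ for each $e\in U$, and a point $x_S$ for each $q$-element set $S\subseteq U$, such that
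$$\|x_S-c_e\|\le(1-\Delta)R\ \text{ if }e\in S,\qquad\|x_S-c_e\|\ge R\ \text{ if }e\notin S.$$
We use it with the profile $\psi(a)=\min\{\Delta,\max\{0,1-a/R\}\}$. The membership of $x_S$ in $c_e$ is then $\Delta$ if $e\in S$, and $0$ otherwise. Recall that the Schatten-$p$ norm of a matrix is the $\ell_p$ norm of its singular values.

**LEMMA 7.** *For all large $q$ and all $U$ with $|U|\ge q^2$, there are $(q,\Delta)$-designs with*

* *$\Delta=\Omega(q^{-1/\gamma})$ in $\ell_p$, for $1\le p<\infty$;*
* *$\Delta=1/2$ in $\ell_\infty$;*
* *$\Delta=\Omega(1)$ in the Schatten-$p$ norm, for $p\neq2$.*

*For fixed $q$ they are constructible in polynomial time, have bounded integer entries, and have dimension $O(|U|^4)$.*

**Proof:** For $2\le p<\infty$, let $x_S$ be the indicator vector of $S$. Let $c_e$ be $b$ times the $e$th unit vector, where $b=\lceil q^{1/p}\rceil$. If $e\notin S$, the $p$th power of the distance is $R^p=q+b^p\le2b^p$. If $e\in S$, it is $q-1+(b-1)^p\le R^p-b^{p-1}$. So we may take $\Delta=1/(2pb)$. For $p=\infty$, take $b=2$, which gives distances 1 and 2. Diagonal matrices transfer this design to the Schatten-$\infty$ norm.

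For the other cases we use a family of $O(|U|^2)$ hash functions $\chi:U\to\{1,\dots,q^2\}$ under which any two elements collide with probability at most $q^{-2}$ (Carter and Wegman, 1979).

For $\ell_p$ with $p<2$, index the coordinates by pairs $(\chi,\xi)$ with $\xi\in\{-1,1\}^{q^2}$. Put
$$c_e(\chi,\xi)=\xi_{\chi(e)},\qquad x_S(\chi,\xi)=\operatorname{sgn}\sum_{e\in S}\xi_{\chi(e)},$$
with $\operatorname{sgn}0=1$. Let $\rho$ be the average of $x_Sc_e$ over the coordinates, so that $\|x_S-c_e\|^p=2^{p-1}d(1-\rho)$. If $e\notin S$, only functions with $\chi(e)\in\chi(S)$ contribute, and $\rho\le1/q$. If $e\in S$, every $\chi$ contributes a nonnegative amount, since $x_S$ is nondecreasing in $\xi_{\chi(e)}$. At least half of the functions are injective on $S$. For each of these the average is $\mathbb E|\xi_1+\dots+\xi_q|/q\ge1/\sqrt{2q}$, by Khintchine's inequality. Hence $\rho\ge1/\sqrt{8q}$, and $\Delta=\Omega(q^{-1/2})$.

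For finite Schatten norms, use block-diagonal matrices with one block for each $\chi$, acting on $(\mathbb R^2)^{\otimes q^2}$. The block of $c_e$ applies $\mathrm{diag}(1,-1)$ to factor $\chi(e)$. The block of $x_S$ swaps the two basis vectors in each factor in $\chi(S)$ if $p>2$, and in each factor outside $\chi(S)$ if $p<2$. Two such blocks $x$ and $c$ are symmetric involutions, and they anticommute exactly when factor $\chi(e)$ is swapped.

If they anticommute, then $(x-c)^2=2I$, and the mean $p$th power of the singular values of $x-c$ is $2^{p/2}$. Otherwise they commute and $xc$ has trace zero. Then $(x-c)^2=2I-2xc$ has eigenvalues 0 and 4 equally often, and the mean is $2^{p-1}$. The two means differ because $p\ne2$. If $e\in S$, every block has the smaller mean. If $e\notin S$, at least half of the blocks have the larger one. □

A translation places each design in a grid $\mathcal X$. We first show that the exponent in Theorem 1 cannot be improved, whatever the running time.

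**THEOREM 3.** *Let $1\le p<\infty$, let $\varepsilon$ be small enough, and let $k$ be large enough in terms of $\varepsilon$. For every algorithm there is a sequence of $t=k^{\Omega(\varepsilon^{-\gamma})}$ trials on which its expected loss exceeds that of some pattern under the average operator by at least $16\varepsilon t$.*

**Proof:** Take a design with $|U|=k$, $\Delta=64\varepsilon$ and $q=\Theta(\varepsilon^{-\gamma})$. For each of the $t=\binom kq$ sets $S$, present $m$ copies of $x_S$ with an independent uniform label in $\{0,1\}$. Any algorithm has expected loss at least $t/4$.

The membership vectors of distinct points $x_S$ are at distance $\Delta$ in the maximum norm. Assign the value $(1+\Delta)/2$ to those labeled 1 and $(1-\Delta)/2$ to the others. This assignment is 1-Lipschitz, so it extends to a 1-Lipschitz function $g:[0,1]^k\to[0,1]$. The resulting pattern has loss $t(1-\Delta)^2/4\le t/4-\Delta t/4$. □

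No such counting argument applies to the Hausdorff rule. With a known profile there are at most $s^{dk}$ targets, and the halving algorithm makes at most $kd\log_2s$ mistakes. The obstacle there is computational, and we use the following assumption.

**ASSUMPTION 1.** *There is an $\alpha>0$ such that, for every large constant $q$, there are maps $G_k:\{0,1\}^k\to\{0,1\}^{\lceil k^{\alpha q}\rceil}$ with two properties. Each output bit depends on $q$ input bits. Every polynomial-size circuit family distinguishes the output on a uniform seed from a uniform string with advantage less than $1/2$, for all large $k$.*

The generator of Goldreich (2000), with a suitable predicate and hypergraph, is conjectured to have these properties (see Applebaum and Lovett, 2018). Call a trial a *mistake* if $|\hat y_t-y_t|\ge4\varepsilon$.

**THEOREM 4.** *Suppose that Assumption 1 holds. Consider the one-sided or two-sided Hausdorff rule, with a known profile and no noise. Consider any randomized algorithm that runs in polynomial time for fixed $\varepsilon$, where the polynomial may depend on $\varepsilon$ in any way.*

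*(a) In $\ell_p$ with $1\le p<\infty$, for all small $\varepsilon$ and all large $k$, the algorithm makes $k^{\Omega(\varepsilon^{-\gamma})}$ mistakes in expectation on some sequence with $m\le2k$, $d=O_\varepsilon(k^4)$ and $s=O_\varepsilon(1)$.*

*(b) In $\ell_\infty$, and in each Schatten-$p$ norm with $p\ne2$, there is a constant $\varepsilon>0$ for which its expected number of mistakes is not bounded by any polynomial in $k,m,d,s$.*

**Proof:** Let $U=\{1,\dots,k\}\times\{0,1\}$, and take a $(q,\Delta)$-design with $\Delta=8\varepsilon$. In case (a), Lemma 7 allows $q=\Theta(\varepsilon^{-\gamma})$. In case (b), it allows every large $q$ with the same $\varepsilon$.

For a seed $z\in\{0,1\}^k$, let the pattern have the $k$ centers $c_{(i,1-z_i)}$. Then $F(x_S)=\Delta$ if $S$ contains a pair $(i,b)$ with $b\ne z_i$, and $F(x_S)=0$ otherwise.

An output bit of $G_k$ has the form $\pi(z_{i_1},\dots,z_{i_q})$ with distinct indices. We build a bag for it, without knowing $z$, from two kinds of points.

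* For each $b\in\pi^{-1}(0)$, include $x_S$ with $S=\{(i_1,b_1),\dots,(i_q,b_q)\}$.
* For each $i\le k$, include one point $x_S$ with $S\supseteq\{(i,0),(i,1)\}$.

Repeat points so that $m=k+2^q$. The points of the second kind have $F=\Delta$, and they ensure that $\max_x\mu_j(x)=\Delta$ for every center. A point of the first kind has $F=0$ exactly when $b=(z_{i_1},\dots,z_{i_q})$. So under either Hausdorff rule, the label of the bag is $\Delta$ times the output bit.

Let $t=\lceil k^{\alpha q}\rceil$, and suppose that the algorithm makes at most $t/10$ mistakes in expectation on these $t$ bags, for every seed. Given a string in $\{0,1\}^t$, multiply it by $\Delta$ and use it as the sequence of labels. Accept if the algorithm makes at most $t/3$ mistakes within its time bound.

By Markov's inequality, an output of $G_k$ is accepted with probability at least $0.7$. On a uniform string, each trial is a mistake with conditional probability at least $1/2$, since any prediction is at least $4\varepsilon$ away from $0$ or from $\Delta$. So a uniform string is accepted with probability $e^{-\Omega(t)}$. For large $k$ this contradicts Assumption 1.

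Hence some seed forces more than $k^{\alpha q}/10$ mistakes in expectation. This proves (a). It also proves (b), because there $q$ is arbitrary. □

## 9. Other Results and Future Directions

The construction of Theorem 4 gives an unconditional lower bound for statistical query algorithms. Split the seed into $q$ blocks of length $k'=k/q$, draw $i_1,\dots,i_q$ independently and uniformly from the respective blocks, and let $\pi$ be parity. With labels and seed bits read as signs, the correlation of two targets is the product of the correlations of their seeds on the $q$ blocks. For large $k$, Hoeffding's inequality provides $D=\lfloor k'^{\,q/12}\rfloor$ seeds whose block correlations are all at most $k'^{-1/4}$ in absolute value. Their targets have pairwise correlations at most $D^{-3}$ in absolute value. Blum et al. (1994) show that learning such a family with tolerance $D^{-1/3}$ takes at least $D^{1/3}/2$ queries. Here $D=k^{\Omega(\varepsilon^{-\gamma})}$.

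The number $\max(2,p)$ is the cotype of $\ell_p$, which might suggest a theorem for all norms of finite cotype. Theorem 4(b) rules this out, since the Schatten-$p$ norm has the same cotype (Tomczak-Jaegermann, 1974). Apart from the range of distances, our algorithms use only the triangle inequality and Lemma 4. It would be interesting to know whether every norm in which patterns can be learned efficiently satisfies a version of that lemma.

Three further questions remain. Theorem 3 uses a general combination function, and we do not know the best exponent for the average operator when $g$ is the maximum. Theorem 2 charges $16(m+k)$ mistakes for each corrupted label, and this factor may be reducible. Finally, our polynomials are too large for practical use. The lower bounds show that a substantially smaller exponent for the Hausdorff rule will require assumptions on the bags.

## References

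Andoni, A., J. Błasiok, and A. Filtser: 2023, 'Communication complexity of inner product in symmetric normed spaces'. In: *Proc. ITCS*.

Applebaum, B. and S. Lovett: 2018, 'Algebraic attacks against random local functions and their countermeasures'. *SIAM Journal on Computing* **47**.

Arriaga, R. I. and S. Vempala: 2006, 'An algorithmic theory of learning: Robust concepts and random projection'. *Machine Learning* **63**.

Auer, P., P. M. Long, and A. Srinivasan: 1998, 'Approximating hyper-rectangles: Learning and pseudo-random sets'. *Journal of Computer and System Sciences* **57**.

Bartal, Y. and L.-A. Gottlieb: 2019, 'Approximate nearest neighbor search for $\ell_p$-spaces ($2<p<\infty$) via embeddings'. *Theoretical Computer Science* **757**.

Bar-Yossef, Z., T. S. Jayram, R. Kumar, and D. Sivakumar: 2004, 'An information statistics approach to data stream and communication complexity'. *Journal of Computer and System Sciences* **68**.

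Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich: 1994, 'Weakly learning DNF and characterizing statistical query learning using Fourier analysis'. In: *Proc. STOC*.

Blum, A. and A. Kalai: 1998, 'A note on learning from multiple-instance examples'. *Machine Learning* **30**.

Carter, J. L. and M. N. Wegman: 1979, 'Universal classes of hash functions'. *Journal of Computer and System Sciences* **18**.

Chandrasekaran, G., A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos: 2024, 'Smoothed analysis for learning concepts with low intrinsic dimension'. In: *Proc. COLT*.

Daniely, A. and G. Vardi: 2021, 'From local pseudorandom generators to hardness of learning'. In: *Proc. COLT*.

Dhulipala, L., M. Hadian, R. Jayaram, J. Lee, and V. Mirrokni: 2024, 'MUVERA: Multi-vector retrieval via fixed dimensional encodings'. In: *Proc. NeurIPS*.

Dietterich, T. G., R. H. Lathrop, and T. Lozano-Pérez: 1997, 'Solving the multiple-instance problem with axis-parallel rectangles'. *Artificial Intelligence* **89**.

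Dooly, D. R., S. A. Goldman, and S. S. Kwek: 2001, 'Real-valued multiple-instance learning with queries'. In: *Proc. ALT*.

Freund, Y. and R. E. Schapire: 1999, 'Large margin classification using the perceptron algorithm'. *Machine Learning* **37**.

Gärtner, T., P. A. Flach, A. Kowalczyk, and A. J. Smola: 2002, 'Multi-instance kernels'. In: *Proc. ICML*.

Goldman, S. A., S. S. Kwek, and S. D. Scott: 2001, 'Agnostic learning of geometric patterns'. *Journal of Computer and System Sciences* **62**.

Goldman, S. A. and S. D. Scott: 2000, 'Multiple-instance learning of real-valued geometric patterns'. Technical Report UNL-CSE-99-006, University of Nebraska.

Goldreich, O.: 2000, 'Candidate one-way functions based on expander graphs'. ECCC Report TR00-090.

Huttenlocher, D. P., G. A. Klanderman, and W. J. Rucklidge: 1993, 'Comparing images using the Hausdorff distance'. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **15**.

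Jayaram, R.: 2026, 'Multi-vector embeddings are provably more expressive than single vector embeddings'. arXiv:2606.23475.

Jayaram, R., H. Lin, V. Mirrokni, and D. P. Woodruff: 2026, 'Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity'. arXiv:2607.20393.

Kivinen, J. and M. K. Warmuth: 1997, 'Exponentiated gradient versus gradient descent for linear predictors'. *Information and Computation* **132**.

Klivans, A. R. and R. A. Servedio: 2008, 'Learning intersections of halfspaces with a margin'. *Journal of Computer and System Sciences* **74**.

Maass, W. and M. K. Warmuth: 1998, 'Efficient learning with virtual threshold gates'. *Information and Computation* **141**.

Patel, S. and S. S. Vempala: 2026, 'Tight bounds for learning polyhedra with a margin'. arXiv:2604.14614.

Sabato, S. and N. Tishby: 2012, 'Multi-instance learning with any hypothesis class'. *Journal of Machine Learning Research* **13**.

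Shalev-Shwartz, S., O. Shamir, and K. Sridharan: 2011, 'Learning kernel-based halfspaces with the 0-1 loss'. *SIAM Journal on Computing* **40**.

Tomczak-Jaegermann, N.: 1974, 'The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ ($1\le p<\infty$)'. *Studia Mathematica* **50**.
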